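# Tight Iteration Complexity of Policy Gradient and Proximal-Q for Average-Reward Markov Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Zhou, Kumar and Tian (2024) showed that independent policy gradient and proximal-Q find an $\epsilon$-Nash equilibrium of an average-reward Markov potential game in $O(1/\epsilon^2)$ iterations. We determine how far these guarantees can be improved when the distribution mismatch coefficient is bounded. Consider games with $N$ agents, $S$ states, $A$ actions per agent, potential span $C_\Phi$, and differential values of order $\kappa$. With the best constant learning rate for each game, the worst-case iteration complexity is $\Theta(SNAC_\Phi/\epsilon^2)$ for policy gradient and $\Theta(\kappa NAC_\Phi/\epsilon^2)$ for proximal-Q. This holds for $C_\Phi,\kappa\gtrsim1$ and $C_\Phi+\log(1/\epsilon)\lesssim N\lesssim\epsilon^{-1/3}$. A single game gives the lower bound for both algorithms and all learning rates, starting from the uniform policy. In particular, the exponent of $1/\epsilon$ cannot be lowered even in cooperative games with four states, two actions and $O(\log(1/\epsilon))$ agents. The matching upper bounds come from a new second-order inequality for the potential.

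## 1 INTRODUCTION

Markov potential games are a main setting of multi-agent reinforcement learning in which agents that learn independently are known to reach a Nash equilibrium. For discounted rewards, projected gradient methods need $O(1/\epsilon^2)$ iterations (Leonardos et al., 2022; Zhang et al., 2021; Ding et al., 2022).

Continuing tasks are usually judged by their long-run average reward, and Cheng et al. (2024) extended the theory to this criterion. Their bounds for policy gradient and proximal-Q share the factor $NAC_\Phi/\epsilon^2$. They also contain powers of the number of states, of a spectral mixing coefficient, and of quantities that measure how evenly the states are visited. Their bounds and experiments favor proximal-Q on large state spaces.

Upper bounds do not show which of these factors the algorithms really pay. With one agent, projected policy gradient needs only $O(1/\epsilon)$ iterations (Xiao, 2022; Kumar et al., 2024). One might also hope that a learning rate tuned to the game does much better than the rate given by a smoothness constant. This paper constructs a game on which tuning does not help, and proves that the resulting lower bound is attained.

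### 1.1 Contributions

- We construct a game on which, for every constant learning rate, policy gradient needs $\Omega(SNAC_\Phi/\epsilon^2)$ iterations and proximal-Q needs $\Omega(\kappa NAC_\Phi/\epsilon^2)$ iterations before any iterate is an $\epsilon$-Nash equilibrium (Theorem 1). Its mismatch coefficient is at most 2. The construction also applies to discounted games (Corollary 1).
- We prove matching upper bounds for all average-reward Markov potential games with bounded mismatch (Theorem 2). The bound for policy gradient contains no mixing parameter. The bound for proximal-Q contains neither $S$ nor the smallest stationary probability.
- It follows that neither algorithm dominates the other. On our game, the ratio of their optimally tuned running times is of order $S/\kappa$, and these two parameters can be set independently.

The table lists the factor that multiplies $NAC_\Phi/\epsilon^2$ when the mismatch coefficient is at most 2. The notation is defined in Section 2.

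| Algorithm | Cheng et al. (2024), Theorems 1 and 3 | Optimal order |
|---|---|---|
| Policy gradient | $S^{5/2}\kappa_0^2$ | $S$ |
| Proximal-Q | $S^{3/2}\kappa_0^2/(1-\Gamma)$ | $\kappa$ |

**Comparison with Previous Works** The closest lower bounds are those of Anagnostides et al. (2026). They show that follow-the-regularized-leader can take exponential time in potential games, and they use a long induced path of the hypercube to obtain a doubly exponential bound for fictitious play. We take from them the idea of placing the potential along such a path. Their dynamics accumulate past payoffs, which the projected methods studied here do not. We must also keep the Nash gap large at every corner of the path, reach the path from the uniform policy, and exclude all large learning rates at once.

For general smooth functions, the exponent 2 is known to be optimal (Cartis et al., 2010; Carmon et al., 2020). Those examples are unconstrained and are not potentials of finite games. We know of no published lower bound that matches the multi-agent rates in these parameters.

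### 1.2 Related Works

**Markov Potential Games** extend the static games of Monderer and Shapley (1996). Leonardos et al. (2022) and Zhang et al. (2021) obtained discounted policy gradient bounds proportional to $SNA/\epsilon^2$. Ding et al. (2022) introduced the proximal-Q update for these games and removed the factor $S$. Alatur et al. (2024) improved its dependence on the mismatch when the potential is the value of a one-step reward. All of these bounds contain powers of the effective horizon. Etesami (2026) treats bandit feedback and approximate potentials.

**Average Reward MDPs** with one agent are better understood. Kumar et al. (2024) proved smoothness and an $O(1/T)$ rate for projected policy gradient. Arda and Eryilmaz (2026) gave sharp rates for policy mirror descent.

**Tools** used below include hypercube paths that stay far from themselves (Kautz, 1958; Singleton, 1966), the Lipschitz extension of McShane (1934), and a variant of the volunteer's dilemma (Diekmann, 1985). Cycling caused by large steps in potential games was exhibited for multiplicative weights by Palaiopanos et al. (2017). Combining a stiff direction with a flat one is the classical way to slow down a gradient method. Bounding a Hessian partly by the gradient follows Zhang et al. (2020).

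## 2 PRELIMINARIES

We use the model of Cheng et al. (2024). For a real function $f$, write $\operatorname{sp}f=\max f-\min f$.

### 2.1 Average Reward Markov Potential Games

There are $N$ agents and $S$ states. Agent $i$ has an action set $\mathcal A_i$ of size at most $A$ and a reward $r_i(s,\mathbf a)\in[0,1]$. The transition kernel is $P(s'|s,\mathbf a)$. A joint policy $\pi=(\pi_1,\dots,\pi_N)$ consists of independent stationary policies.

**Assumption 1.** Every joint policy induces an irreducible, aperiodic transition matrix $P^\pi$.

Let $\nu^\pi$ be its stationary distribution. A reward $r$ has average $\rho_r^\pi=\sum_{s,\mathbf a}\nu^\pi(s)\pi(\mathbf a|s)r(s,\mathbf a)$, and we write $\rho_i=\rho_{r_i}$.

**Definition 1.** The game is an *average-reward Markov potential game* if there is a function $\Phi$ such that, for each $i$, the difference $\Phi(\pi)-\rho_i^\pi$ does not depend on $\pi_i$. We set $C_\Phi=\operatorname{sp}\Phi$.

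### 2.2 Value Functions and Problem Parameters

The differential value functions satisfy

$$Q_r^\pi(s,\mathbf a)=r(s,\mathbf a)-\rho_r^\pi+\sum_{s'}P(s'|s,\mathbf a)V_r^\pi(s'),\qquad V_r^\pi(s)=\sum_{\mathbf a}\pi(\mathbf a|s)Q_r^\pi(s,\mathbf a),$$

with $\langle\nu^\pi,V_r^\pi\rangle=0$. Averaging the first equation over the stationary state-action distribution of $\pi'$ gives the performance difference identity

$$\rho_r^{\pi'}-\rho_r^\pi=\sum_s\nu^{\pi'}(s)\sum_{\mathbf a}\big(\pi'(\mathbf a|s)-\pi(\mathbf a|s)\big)Q_r^\pi(s,\mathbf a).\tag{1}$$

Let $\overline Q_{i;r}^\pi(s,a_i)$ be the average of $Q_r^\pi(s,\mathbf a)$ over $a_{-i}\sim\pi_{-i}(\cdot|s)$, and let $\overline Q_i^\pi=\overline Q_{i;r_i}^\pi$. The problem parameters are

$$D=\max_{\pi,\pi',s}\frac{\nu^\pi(s)}{\nu^{\pi'}(s)},\qquad \kappa=\frac12\max_{r,i,\pi}\operatorname{sp}\overline Q_{i;r}^\pi,$$

$$\kappa_0=\max_\pi\frac1{1-|\lambda_2(P^\pi)|},\qquad 1-\Gamma=\min_{\pi,s}\nu^\pi(s).$$

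Here $r$ ranges over rewards with values in $[0,1]$, and $\lambda_2$ is an eigenvalue of second largest modulus. We call $D$ the mismatch coefficient.

### 2.3 Algorithms and Performance Metric

Fix $\omega\in[0,1]$ and a learning rate $\beta>0$. The agents start from the uniform policy and simultaneously apply

$$\pi_i^{t+1}(\cdot|s)=\operatorname{Proj}\Big(\pi_i^t(\cdot|s)+\beta\,\nu^{\pi^t}(s)^\omega\,\overline Q_i^{\pi^t}(s,\cdot)\Big),\tag{2}$$

where Proj is Euclidean projection onto the simplex. The case $\omega=1$ is **independent projected policy gradient**, and the case $\omega=0$ is **independent proximal-Q**. Our proofs treat all $\omega$ together.

Performance is measured by

$$\text{Nash-gap}(t)=\max_i\max_{\pi_i}\big(\rho_i^{\pi_i,\pi_{-i}^t}-\rho_i^{\pi^t}\big),\qquad \text{Nash-regret}^*(T)=\frac1T\sum_{t=0}^{T-1}\text{Nash-gap}(t)^2.$$

The *tuned complexity* of a game is the minimum, over $\beta>0$, of the first $t$ with $\text{Nash-gap}(t)\le\epsilon$. The learning rate may therefore depend on the whole game and on $\epsilon$.

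## 3 LOWER BOUND

The hard game runs two static potential games in different states. One is slow when the step is small. The other never approaches equilibrium when the step is large. The transition kernel sets the ratio between the steps that they receive. Proofs are in Appendix A.

### 3.1 Two Static Games

We identify a function $f$ of finitely many bits with its multilinear extension to the unit cube. Its *orbit with step $\eta$ from $\xi$* is

$$x^0=(\xi,\dots,\xi),\qquad x^{t+1}=\operatorname{clip}_{[0,1]}\big(x^t+\eta\nabla f(x^t)\big).$$

The largest gain available by changing one coordinate is

$$\operatorname{gap}_f(x)=\max_i\max\{(1-x_i)\partial_if(x),\,-x_i\partial_if(x)\}.$$

**Lemma 1 (Slow game).** *Let $C\ge1$ be an integer and let $\delta\le2^{-8}$ be a power of two. There is a function $\psi$ of at most $10(C+\log_2(1/\delta))$ bits with the following properties. Its span is at most $C$, and flipping one bit changes it by at most 1. Every orbit with $\xi\in[0,\frac12]$ and $0<\eta\le1/(100\delta)$ satisfies*

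$$\operatorname{gap}_\psi(x^t)\ge\frac{\delta}{160}\qquad\text{for all }t<\frac{C}{384\,\eta\,\delta^2}.$$

The orbit follows a path with about $C/\delta$ edges, each of slope $\delta$. Each coordinate starts moving when its predecessor is halfway across. Some agent therefore always has a gain of order $\delta$.

**Lemma 2 (Unstable game).** *For every integer $n\ge260$ there is a function $F$ of $2n+5$ bits, with $|F|\le20$, such that every orbit with $\xi\in[\frac13,\frac12]$ and $\eta\ge32/n$ satisfies*

$$\operatorname{gap}_F(x^t)\ge2^{-24}n^{-3}\qquad\text{for all }t\ge0.$$

A group of agents that is rewarded for supplying exactly one volunteer overshoots once $\eta$ exceeds order $1/n$. For special values of $\eta$, it could still land on its unstable equilibrium. We use two groups with different penalties and show that they cannot both do so.

### 3.2 The Markov Game

Fix integers $N$, $S\ge4$, $A\ge2$ and $C\ge1$, and reals $H\ge2$ and $\epsilon\in(0,1)$, such that

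$$10\big(C+\log_2(1/\epsilon)\big)\le N\le2^{-10}\epsilon^{-1/3}.\tag{3}$$

We have not optimized the constants. Condition (3) gives $N\ge300+30\log_2N$, so $N\ge540$.

Let $\delta$ be the power of two in $[2^9\epsilon,2^{10}\epsilon)$, and let $n=\lfloor(N-5)/2\rfloor$. Then $n\ge260$ and $N/3\le n\le N/2$. Take $\psi$ and $F$ from Lemmas 1 and 2. We regard both as functions of $N$ bits, one per agent, that ignore the unused bits.

The game $\mathcal G$ has three special states $o,+,-$ and $S-3$ *ordinary* states. Every agent has $A$ actions, each labelled 0 or 1. At $o$, exactly $\lfloor A/2\rfloor$ actions have label 1. At an ordinary state, exactly one does. Let $v\in\{0,1\}^N$ be the labels of the chosen actions.

- At $o$, all rewards are 0. The next state is $+$ with probability $p(v)=\frac12+F(v)/120$, and $-$ otherwise.
- All rewards are 1 at $+$ and 0 at $-$. In both states the chain stays with probability $1-1/H$, and otherwise moves to a uniformly random ordinary state.
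- At an ordinary state, agent $i$ receives $\psi(v)-\min_{v_i'}\psi(v_i',v_{-i})\in[0,1]$. The chain moves to $o$ with probability $1/H$, and otherwise to a uniformly random ordinary state.

If $C=1$, we instead give every agent $\psi(v)-\min\psi$ at the ordinary states. The game is then fully cooperative.

**Lemma 3 (Parameters of $\mathcal G$).** *The game $\mathcal G$ is an average-reward Markov potential game satisfying Assumption 1, with*

$$C_\Phi\le C,\qquad D\le2,\qquad \frac H2\le\kappa\le H+\frac12,\qquad\kappa_0=H,\qquad1-\Gamma\ge\frac1{3(S+H)}.$$

**Theorem 1.** *Run (2) on $\mathcal G$ with any $\omega\in[0,1]$, and let $\beta_*=2^{17}/(NAH^{1-\omega})$.*

*(a) If $\beta\ge\beta_*$, then $\text{Nash-gap}(t)>\epsilon$ for all $t$.*

*(b) If $\beta<\beta_*$, then $\text{Nash-gap}(t)>\epsilon$ for all $t\le2^{-30}S^\omega C/(\beta\epsilon^2)$.*

*Consequently, for every $\beta>0$, no iterate with*

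$$t\le2^{-47}\,\frac{S^\omega H^{1-\omega}NAC}{\epsilon^2}$$

*is an $\epsilon$-Nash equilibrium.*

For example, take $S=4$, $A=H=2$, $C=1$ and $N=\lceil10+10\log_2(1/\epsilon)\rceil$. These values satisfy (3) for small $\epsilon$, and every parameter except $N$ is bounded. Hence, for any $c>0$, neither algorithm has a guarantee of the form

$$\operatorname{poly}\big(N,S,A,C_\Phi,D,\kappa,\kappa_0,(1-\Gamma)^{-1}\big)\,\epsilon^{-2+c}.$$

The same game shows that the factors $SNA/\epsilon^2$ and $NA/\epsilon^2$ in the discounted bounds of Section 1.2 are necessary.

**Corollary 1 (Discounted rewards).** *Take $\mathcal G$ with $C=1$, $H=2$ and discount factor $\frac12$. Let the initial distribution $\mu$ give mass $\frac15$ to each special state and spread the rest evenly. Use the normalized discounted occupancy $d_\mu^\pi$ and the discounted Q function in (2), and measure the Nash gap by discounted values from $\mu$. Then $\max_\pi\|d_\mu^\pi/\mu\|_\infty\le2$. For every $\beta>0$, the Nash gap exceeds $\epsilon$ for all $t\le2^{-49}S^\omega NA/\epsilon^2$.*

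## 4 MATCHING UPPER BOUND

We now consider an arbitrary average-reward Markov potential game under Assumption 1. We bound the curvature of $\Phi$ state by state, using the local spans

$$G_s=\max_{i,\pi}\operatorname{sp}Q_{r_i}^\pi(s,\cdot).$$

Let $\mathbf 1_s$ denote the indicator of state $s$. Viewed as a reward, it has average $\nu^\pi(s)$. Proofs are in Appendix B.

**Lemma 4 (Span bounds).** *For every policy $\pi$, state $s$ and agent $j$,*

$$G_s\le\min\Big\{1+2\kappa,\frac D{\nu^\pi(s)}\Big\},\qquad \sum_{s'}\nu^\pi(s')\operatorname{sp}\overline Q_{j;\mathbf 1_s}^\pi(s',\cdot)\le D^2\nu^\pi(s).$$

Fix two policies $\pi$ and $\pi^+$. For a pair $e=(i,s)$, put $\Delta_e=\pi_i^+(\cdot|s)-\pi_i(\cdot|s)$. Let $\partial_e$ be the directional derivative that moves only this block of the policy, in direction $\Delta_e$. Write $\bar\Delta=\max_e\|\Delta_e\|_1$.

**Lemma 5 (Second-order bound).** *At every point of the segment from $\pi$ to $\pi^+$, with stationary distribution $\nu$, we have $\sum_e|\partial_e\log\nu(s')|\le\frac12ND^2\bar\Delta$ for all $s'$, and*

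$$\sum_{e,f}|\partial_e\partial_f\Phi|\le ND^2\Big(\bar\Delta\sum_e|\partial_e\Phi|+\sum_{e=(i,s)}\nu(s)G_s\|\Delta_e\|_1^2\Big).$$

We split the Hessian into a part proportional to the gradient and a remainder. Lemma 4 controls the column sums of the remainder. The existence of a potential makes the remainder symmetric, so its row sums are controlled as well.

**Theorem 2.** *If $\beta\le\big(4NAD^{2+\omega}(1+2\kappa)^{1-\omega}\big)^{-1}$, then the iterates of (2) satisfy*

$$\text{Nash-regret}^*(T)\le\frac{8D^{1+\omega}S^\omega C_\Phi}{\beta T}.$$

With the largest allowed learning rate, one of the first $T$ iterates is an $\epsilon$-Nash equilibrium as soon as

$$T\ge\frac{32D^5SNAC_\Phi}{\epsilon^2}\quad\text{(policy gradient)},\qquad T\ge\frac{32D^3(1+2\kappa)NAC_\Phi}{\epsilon^2}\quad\text{(proximal-Q)}.$$

Combining Lemma 3 with the two theorems gives the exact order.

**Corollary 2.** *Fix parameters as in Section 3.2, satisfying (3). Consider all games with $N$ agents, $S$ states, at most $A$ actions per agent, $D\le2$, $\kappa\le H+\frac12$ and $C_\Phi\le C$. The largest tuned complexity of (2) over this class is*

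$$\Theta\Big(\frac{S^\omega H^{1-\omega}NAC}{\epsilon^2}\Big),$$

*with absolute constants. The game $\mathcal G$ attains this order for all $\omega\in[0,1]$ simultaneously.*

*Remark.* Theorem 1(a) shows that the learning rate in Theorem 2 is also of optimal order on this class. Theorem 2 has higher powers of $D$ than the bounds of Cheng et al. (2024), so it need not improve on them when $D$ is large.

## 5 CONCLUSION

For bounded mismatch and in the range (3), the factor $NAC_\Phi/\epsilon^2$ in the guarantees of Cheng et al. (2024) cannot be improved, even by tuning the learning rate to the game. The remaining factor is of order $S$ for policy gradient and of order $\kappa$ for proximal-Q. The results concern exact gradients and one constant learning rate shared by the agents. They do not determine the optimal power of $D$, and they do not cover time-varying rates or natural policy gradient.

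## A PROOFS OF SECTION 3

### A.1 Proof of Lemma 1

Write $\delta=2^{-d-7}$ with $d\ge1$, and put $M=2^{d+6}=1/(2\delta)$. Let $\operatorname{dist}$ denote Hamming distance and $|v|$ Hamming weight.

**Step 1: The path.** Take $d$ bits and $C-1$ further *counter* bits, all initially zero. Traverse a Hamiltonian path of the $d$-cube, flip the first counter bit, traverse the path backwards, flip the second counter bit, and continue for $C$ traversals. This gives a self-avoiding path with $C2^d$ vertices.

Replace every bit by four copies, and every edge by four steps that flip the copies in order. We obtain a path $v_0=0,v_1,\dots,v_m$ in $\{0,1\}^{n_1}$, where $n_1=4(d+C-1)$ and $m=4(C2^d-1)$. Let $i_k$ be the bit flipped between $v_{k-1}$ and $v_k$. We claim that

$$\operatorname{dist}(v_j,v_k)\ge\min\{|j-k|,4\},\qquad\operatorname{dist}(v_j,v_k)\ge2^{-d}|j-k|-4.\tag{4}$$

If $v_j$ and $v_k$ come from the same edge or from consecutive edges, the bits flipped between them are distinct, so their distance is $|j-k|$. Otherwise they come from disjoint edges of the original cube. Some original bit is then 0 on one edge and 1 on the other, so their distance is at least 4. This proves the first inequality. For the second, any $2^{d+2}$ consecutive steps flip four copies of counter bits, and each such copy is flipped only once.

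**Step 2: Filling the corners.** For $1\le k<m$, let $v_k'$ be $v_{k-1}$ with bit $i_{k+1}$ flipped. Then $v_{k-1},v_k,v_{k+1},v_k'$ form a square. Let $W$ consist of all the $v_k$ and $v_k'$.

These vertices are distinct, and the only adjacent pairs in $W$ are

$$\{v_k,v_{k+1}\}\quad\text{and}\quad\{v_k',v_{k\pm1}\}.\tag{5}$$

For two path vertices this follows from (4). If $\operatorname{dist}(v_j',v_k)\le1$, then $v_k$ is within distance 2 of both $v_{j-1}$ and $v_{j+1}$, so $|j-k|\le1$. The case $k=j$ has distance 2, which leaves $k=j\pm1$. If $\operatorname{dist}(v_j',v_k')\le1$ with $j<k$, then $\operatorname{dist}(v_{j-1},v_{k+1})\le3$, so $k=j+1$. But $v_j'$ and $v_{j+1}'$ differ in the three distinct bits $i_j,i_{j+1},i_{j+2}$, a contradiction.

Define $\ell(v_k)=k$, $\ell(v_k')=k-2$, and $b(w)=\ell(w)+|w|$ on $W$. Then $0\le b\le2m$ and $b(v_0)=0$.

Suppose that $w,w'\in W$ have indices $j,k$ and distance $r\ge1$. Then $\operatorname{dist}(v_j,v_k)\le r+4$, so (4) gives $|j-k|\le2^d(r+8)$. Hence

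$$|b(w)-b(w')|\le|j-k|+2+r\le12\cdot2^dr\le\frac M4\operatorname{dist}(w,w').\tag{6}$$

**Step 3: The potential.** Add $n_2=6(C+d+9)$ *gate* bits $z$ and one *clock* bit $y$. Define

$$B(v,z)=\max\Big\{0,\ \max_{w\in W}\big[b(w)-M\operatorname{dist}(v,w)-M\operatorname{dist}(z,\mathbf 1)\big]\Big\},$$

$$f(v,z,y)=B(v,z)-|v|+\frac{|z|}8+\frac y{40},\qquad\psi=\delta f.$$

The number of bits is $10(C+d)+51\le10(C+\log_2(1/\delta))$. One flip changes $B$ by at most $M$, and hence changes $\psi$ by at most 1. Also,

$$\operatorname{sp}f\le2m+n_1+n_2/8+1\le18C2^d,$$

so $\operatorname{sp}\psi\le C$.

Put $f_1(v)=B(v,\mathbf 1)-|v|$. We need four facts.

(i) *$f_1=\ell$ on $W$.* This follows from (6) and $b\ge0$.

(ii) *If $v\notin W$ is adjacent to $w\in W$, then $f_1(v)\le\ell(w)$.* For $w'\in W$, let $r=\operatorname{dist}(v,w')\ge1$. Then $\operatorname{dist}(w,w')\le2r$, so (6) gives $b(w')-Mr\le b(w)-1$. Therefore $f_1(v)\le\max\{-|v|,\ell(w)\}$. This maximum is $\ell(w)$, because $v\ne0$ and $\ell\ge-1$.

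(iii) *If $|v|\le2$ and $z\ne\mathbf 1$, then $B(v,z)=0$.* By (6), $b(w)\le M|w|/4\le M(\operatorname{dist}(v,w)+1)$.

(iv) *$B$ is nondecreasing in $z$, and vanishes if $\operatorname{dist}(z,\mathbf 1)\ge C$.* The second assertion uses $b\le2m\le CM$.

Let $X_k(u,u')$ be the point of the $k$-th square at which coordinates $i_k$ and $i_{k+1}$ have moved distances $u$ and $u'$ from $v_{k-1}$. By (i),

$$f_1(X_k(u,u'))=k-1+u+u'(2u-1).\tag{7}$$

Moreover,

$$\text{if }u'\le\tfrac12,\text{ flipping any other coordinate of }X_k(u,u')\text{ does not increase }f_1.\tag{8}$$

To see this, average the effect of the flip over the four corners. By (5) and (ii), the only flip out of the square that increases $f_1$ takes $v_{k+1}$ to $v_{k+2}$, when that vertex exists. It gains 1 and has weight $uu'$. The same flip takes $v_k$ to $v_{k+1}'$, which loses 1 and has weight $u(1-u')\ge uu'$.

**Step 4: Reaching the path.** The orbit of $\psi$ with step $\eta$ is the orbit of $f$ with step $h=\eta\delta\le1/100$. We show that $\operatorname{gap}_f\ge1/160$ for the required number of iterations.

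By symmetry, all gate coordinates have a common value $z_t$. By (iv), their partial derivatives are at least $1/8$. They therefore first reach 1 at an iteration $t_2$ with $ht_2\le8+h$, and stay there. For $t\le t_2$, the clock is at most $\frac12+(8+h)/40\le\frac34$. It supplies a gap of at least $1/160$ throughout this period.

Suppose that $z_t\le3/4$, and let $Z$ count the zeros among independently sampled gate bits. By (iv), every partial derivative of $B$ has absolute value at most

$$M\Pr(Z\le C)\le M2^C\,\mathbb E\,2^{-Z}\le M2^C(7/8)^{n_2}\le1/8,$$

where we used $(7/8)^6<1/2$. The gates then rise by at most $h/4$ per step. Each path coordinate falls by at least $7h/8$ or is clipped at zero. Thus at $t_1=\lfloor1/h\rfloor$ we still have $z_{t_1}\le3/4$, and the path coordinates equal $v_0=X_1(0,0)$.

Next let $t_1\le t<t_2$, and suppose that the path coordinates equal $X_1(u,0)$ with $u\le1/2$. Their partial derivatives involve only vertices of weight at most 2. By (iii),

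$$\partial_jf=z_t^{n_2}\,\partial_jf_1-(1-z_t^{n_2})$$

for each path coordinate $j$. By (7) and (8), this is nonpositive for $j\ne i_1$, so those coordinates stay at zero.

For $j=i_1$, the derivative is $2z_t^{n_2}-1\le1$. It is positive only if $1-z_t<1/n_2$, which happens for at most $8/(n_2h)+1$ iterations before $t_2$. Hence $u\le8/n_2+h<1/4$ throughout. By induction, the orbit at $t_2$ has open gates and path coordinates $X_1(u,0)$ with $u<1/4$.

**Step 5: Following the path.** We maintain the invariant that the path coordinates equal $X_k(u,u')$ with

$$u<1,\qquad0\le u'\le\big(\max\{u-\tfrac12,0\}\big)^2.$$

By (7) and (8), the other path coordinates do not move, and

$$u_{\rm new}=\min\{1,\,u+h(1+2u')\},\qquad u'_{\rm new}=\max\{0,\,u'+h(2u-1)\}.$$

There are three cases.

- If $u\le1/2$, then $u'_{\rm new}=0$ and $u_{\rm new}<1$.
- If $u>1/2$ and $u_{\rm new}<1$, then $(u_{\rm new}-\frac12)^2\ge(u-\frac12)^2+h(2u-1)\ge u'_{\rm new}$.
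- If $u_{\rm new}=1$ and $k<m-1$, the new point is $X_{k+1}(u'_{\rm new},0)$, with $u'_{\rm new}\le\frac14+h$.

The invariant therefore holds until the last square has been crossed.

Under the invariant, if $u\le3/4$, coordinate $i_k$ has gain $(1-u)(1+2u')\ge1/4$. Otherwise coordinate $i_{k+1}$ has gain $(1-u')(2u-1)\ge3/8$.

Each square is entered with $u\le1/2$, and $u$ grows by at most $3h/2$ per step. Each of the $m-1$ squares thus contains at least $1/(3h)$ iterates. Since $m-1\ge C2^d=C/(128\delta)$, we have $\operatorname{gap}_f(x^t)\ge1/160$ for all $t<C/(384\eta\delta^2)$. Multiplying by $\delta$ proves the lemma. ∎

### A.2 Proof of Lemma 2

Use two *groups* of $n+1$ bits, a *starter* bit $z$, and a *pair* of bits $b_1,b_2$. Let $K_k$ count the ones in group $k$. Put $\theta=1/(128n)$, $c_1=1$ and $c_2=16$, and define

$$F=1+\theta z+\frac{b_1+b_2}4-\frac32b_1b_2+\sum_{k=1}^2\Big[\Big(\frac1n+\theta\big(z-\tfrac34\big)\Big)\mathbb I\{K_k\ge1\}-\frac{K_k}n-c_k\mathbb I\{K_k\ge2\}\Big].$$

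The $k$-th bracket lies in $[-c_k-1-1/n,\ \theta]$, and the pair contributes a value in $[-1,1/4]$. Hence $|F|\le20$. By symmetry, the coordinates within each group remain equal, as do those of the pair.

**Step 1: Steps $\eta\ge2$.** At a common value $b$, the pair has partial derivative $\frac14-\frac32b$. If $b\ge1/3$, this is at most $-3b/4$. The gap is then at least $1/12$, and the next value is 0. If $b=0$, the gap is at least $1/4$, and the next value is at least $1/2$. Since $\xi\ge1/3$, the claim follows for $\eta\ge2$.

Assume from now on that $32/n\le\eta\le2$.

**Step 2: Both groups reach zero.** The partial derivative of the starter lies in $[\theta,3\theta]$. Its value $z_t$ therefore increases until it reaches 1. Put $\sigma_t=\theta(z_t-3/4)$, and let $t_0$ be the first iteration with $\sigma_t>0$.

When group $k$ has common value $x$, each member has partial derivative

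$$g=\Big(\frac1n+\sigma_t\Big)(1-x)^n-\frac1n-c_knx(1-x)^{n-1}.\tag{9}$$

Since $1/n+\sigma_t>0$, we always have $g\le\sigma_t$. If $t<t_0$ and $x\ge1/n$, we also have $g\le-1/(2n)$.

While $\eta t\le5n$, we have $z_t\le\frac12+\frac{15}{128}<\frac58$, so $g\le-\theta/8$. Each group thus falls below $1/n$ within $\lceil n/\eta\rceil$ steps. It reaches zero within a further $\lceil1024/\eta\rceil$ steps. Both stages fit into this period, because $n+1028\le5n$. A group at zero stays there while $\sigma_t\le0$, so both groups are at zero at iteration $t_0$.

**Step 3: Oscillation persists.** For $t\ge t_0$ and $0\le x\le1/(2n)$, equation (9) gives

$$\tfrac12c_knx\le\sigma_t-g\le(c_kn+2)x\le2c_knx.\tag{10}$$

We also have

$$\sigma_{t+1}\le4\sigma_t\qquad\text{for }t\ge t_0+1.\tag{11}$$

Indeed, either $z_t=1$, or $z_t-3/4\ge\eta\theta$ and $z_{t+1}-z_t\le3\eta\theta$.

At an iteration $t\ge t_0$, call a group with $x\le1/(2n)$ *low* if $g\ge\sigma_t/2$, and *high* if $g\le-\sigma_t$.

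A high group has $-2g\ge\sigma_t-g\ge nx/2$, so $x+\eta g\le0$. It moves to zero and is low at the next iteration.

A group that is low at $t\ge t_0+1$ has $x\le\sigma_t/n$ by (10). Its next value lies in $[\eta\sigma_t/2,\,3\sigma_t]$, and $3\sigma_t<1/(2n)$. By (10) and (11), its next derivative $g^+$ satisfies

$$\sigma_{t+1}-g^+\ge\eta n\sigma_t/4\ge8\sigma_t\ge2\sigma_{t+1}.$$

It is therefore high at the next iteration. Consequently, a group that is low or high at $t_0+1$ alternates between the two conditions forever.

**Step 4: One group starts oscillating.** Both groups are low at $t_0$. At $t_0+1$, both have the value $x=\eta\sigma_{t_0}\le1/(2n)$. Write $\sigma=\sigma_{t_0+1}$ and apply (10).

- If $\sigma\ge4nx$, group 1 has $\sigma-g\le2nx\le\sigma/2$, so it is low.
- If $\sigma<4nx$, group 2 has $\sigma-g\ge8nx>2\sigma$, so it is high.

Thus some group is low or high at every $t\ge t_0$.

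**Step 5: The gap.** If $z_t\le7/8$, the starter has gain at least $\theta/8$. Otherwise $\sigma_t\ge\theta/8=2^{-10}/n$. A low group then has gain $(1-x)g\ge\sigma_t/4$. A high group has $2\sigma_t\le32nx$ by (10), so its gain is

$$-xg\ge\frac{\sigma_t^2}{16n}\ge2^{-24}n^{-3}.$$

The gap is at least $2^{-24}n^{-3}$ in every case. ∎

### A.3 Proof of Lemma 3

Since $p\in[\frac13,\frac23]$, every induced chain is irreducible. The self-loops at $\pm$ make it aperiodic.

Let $x_s\in[0,1]^N$ list the probabilities with which the agents choose label 1 at $s$. Put $\zeta=H/(2H+1)\in[\frac25,\frac12]$. The balance equations give

$$\nu^\pi(o)=\frac1{2H+1},\qquad\nu^\pi(+)=\zeta p(x_o),\qquad\nu^\pi(-)=\zeta\big(1-p(x_o)\big),$$

and $\nu^\pi(s)=\zeta/(S-3)$ for ordinary $s$. The bounds on $D$ and $1-\Gamma$ follow.

At an ordinary state, $r_i-\psi$ does not depend on the action of agent $i$. Therefore

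$$\Phi(\pi)=\zeta p(x_o)+\frac{\zeta}{S-3}\sum_{s\text{ ordinary}}\psi(x_s)\tag{12}$$

is a potential. Its span is at most $\frac12(\frac13+C)\le C$.

Let $\tau_o$ be the hitting time of $o$. Its mean is at most $2H$ from every state. For any reward $r$ in $[0,1]$,

$$V_r^\pi(s)-V_r^\pi(o)=\mathbb E_s\sum_{t<\tau_o}\big(r(s_t,\mathbf a_t)-\rho_r^\pi\big)\in\big[-2H\rho_r^\pi,\ 2H(1-\rho_r^\pi)\big].$$

Thus $\operatorname{sp}V_r^\pi\le2H$ and $\kappa\le H+\frac12$. Subtracting the value equations at $+$ and $-$ gives

$$V_{r_i}^\pi(+)-V_{r_i}^\pi(-)=H,\tag{13}$$

so $\kappa\ge H/2$.

It remains to compute the eigenvalues. The vector $\mathbf 1_+-\mathbf 1_-$ is a left eigenvector with eigenvalue $1-1/H$. Differences of ordinary states give $S-4$ zero eigenvalues. The other three eigenvalues belong to the chain on the classes $\{o\}$, $\{+,-\}$ and the ordinary states. Its characteristic polynomial is

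$$(\lambda-1)\big(\lambda^2-(1-2/H)\lambda+1/H^2\big).$$

Real roots of the quadratic lie in $[0,1-2/H]$, and nonreal roots have modulus $1/H\le1-1/H$. Hence $\kappa_0=H$. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

**Reduction to the static games.** Suppose that $k$ of an agent's $A$ actions have label 1. Suppose also that its policy is uniform within each label, with total mass $x$ on label 1, and that its averaged Q function equals $q_1$ or $q_0$ according to the label.

The projection in (2) is unique and respects permutations within a label, so it preserves this uniformity. Two such policies, with masses $x$ and $x'$, are at squared distance $(x-x')^2A/(k(A-k))$. The update is therefore

$$x\longmapsto\operatorname{clip}_{[0,1]}\Big(x+\beta\,\nu^\pi(s)^\omega\,\frac{k(A-k)}A\,(q_1-q_0)\Big).$$

At $o$, equation (13) gives $q_1-q_0=(H/120)\,\partial_iF(x_o)$. Here $k(A-k)/A\ge2A/9$, and $\nu^\pi(o)$ is a constant that is at least $2/(5H)$. Thus $x_o^t$ is an orbit of $F$ from $\lfloor A/2\rfloor/A\in[\frac13,\frac12]$, with a constant step

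$$\eta_F\ge\frac{\beta AH^{1-\omega}}{1350}.$$

At an ordinary state, transitions do not depend on actions, so $q_1-q_0=\partial_i\psi(x_s)$. Here $k=1$, and $\nu^\pi(s)$ is a constant that is at most $2/S$. All ordinary states thus follow the same orbit of $\psi$ from $1/A$, with a constant step

$$\eta_\psi\le2\beta S^{-\omega}.$$

An agent may deviate at $o$ alone, or at all ordinary states together. By (12), for any ordinary $s$,

$$\text{Nash-gap}(t)\ge\max\Big\{\frac1{300}\operatorname{gap}_F(x_o^t),\ \frac25\operatorname{gap}_\psi(x_s^t)\Big\}.\tag{14}$$

**Proof of Theorem 1.** If $\beta\ge\beta_*$, then $\eta_F\ge96/N\ge32/n$. Lemma 2, (14) and $n\le N/2$ give, for every $t$,

$$\text{Nash-gap}(t)\ge\frac{2^{-21}}{300N^3}>2^{-30}N^{-3}\ge\epsilon.$$

If $\beta<\beta_*$, then $\eta_\psi\le2^{17}/N$. Also $\delta<2^{-20}N^{-3}$, so $\eta_\psi\delta\le1/(8N^4)<1/100$. Lemma 1 and (14) give $\text{Nash-gap}(t)\ge\delta/400>\epsilon$ for all $t<C/(384\eta_\psi\delta^2)$. Since

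$$\frac C{384\eta_\psi\delta^2}>2^{-30}\frac{S^\omega C}{\beta\epsilon^2},$$

part (b) follows. Substituting $\beta<\beta_*$ gives the final assertion. ∎

**Proof of Corollary 1.** The distribution $\mu$ is stationary for the chain on the three classes. Hence, for every policy, $d_\mu^\pi(o)=1/5$ and $d_\mu^\pi(s)=2/(5(S-3))$ at ordinary states. These are the weights used above with $H=2$. The remaining weights are

$$d_\mu^\pi(+)=\frac{2(1+p(x_o))}{15},\qquad d_\mu^\pi(-)=\frac{2(2-p(x_o))}{15},$$

which proves the mismatch bound.

Up to a constant, the common discounted value is $\frac4{15}p(x_o)$ plus $\frac45$ times the mean of $\psi(x_s)$ over ordinary states. Thus (14) holds with $1/450$ in place of $1/300$. This still suffices, since $450<2^9$.

The discounted values at $+$ and $-$ differ by $4/3$. The coefficient of $p$ in the Q function at $o$ is therefore $2/3$ in place of 2. So $\eta_F$ is divided by 3, and $\eta_\psi$ is unchanged. The proof of Theorem 1 now applies with threshold $3\beta_*$, below which $\eta_\psi\delta\le3/(8N^4)<1/100$. It gives the bound of Theorem 1 divided by 3. ∎

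## B PROOFS OF SECTION 4

### B.1 Proof of Lemma 4

Each $V_{r_i}^\pi(s)$ is an average of values of $\overline Q_i^\pi$, so $\operatorname{sp}V_{r_i}^\pi\le2\kappa$. The equation for $Q$ then gives $G_s\le1+2\kappa$.

Next fix any policy $\tilde\pi$, and write $Q=Q_{r_i}^{\tilde\pi}(s,\cdot)$ and $V=V_{r_i}^{\tilde\pi}(s)$. Let $\pi^{\rm hi}$ and $\pi^{\rm lo}$ agree with $\tilde\pi$ outside $s$. At $s$, let them play joint actions that maximize and minimize $Q$. By (1),

$$1\ge\rho_i^{\pi^{\rm hi}}-\rho_i^{\pi^{\rm lo}}=\nu^{\pi^{\rm hi}}(s)(\max Q-V)+\nu^{\pi^{\rm lo}}(s)(V-\min Q)\ge\frac{\nu^\pi(s)}D\operatorname{sp}Q.$$

This proves $G_s\le D/\nu^\pi(s)$.

For the last inequality, define $\pi^{\rm hi}$ and $\pi^{\rm lo}$ from $\pi$ by changing only agent $j$. In every state $s'$, this agent plays a maximizer or, respectively, a minimizer of $\overline Q_{j;\mathbf 1_s}^\pi(s',\cdot)$. Applying (1) to the reward $\mathbf 1_s$ in the same way gives

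$$D\nu^\pi(s)\ge\nu^{\pi^{\rm hi}}(s)-\nu^{\pi^{\rm lo}}(s)\ge\frac1D\sum_{s'}\nu^\pi(s')\operatorname{sp}\overline Q_{j;\mathbf 1_s}^\pi(s',\cdot).\qquad∎$$

### B.2 Proof of Lemma 5

Under Assumption 1, the quantities $\nu$, $\rho_r$ and $V_r$ are rational functions of the policy with no poles on the policy set. The potential is also smooth, because changing the agents one at a time writes it as a sum of differences of the $\rho_i$. We omit the policy from the notation.

We will use that $|\langle q,\Delta\rangle|\le\frac12(\operatorname{sp}q)\|\Delta\|_1$ whenever the entries of $\Delta$ sum to zero.

**Step 1: First derivatives.** Let $e=(i,s)$ and $f=(j,s')$. Put $q_e(r)=\langle\overline Q_{i;r}(s,\cdot),\Delta_e\rangle$, and define $q_f(r)$ likewise. With $P$ and $r$ averaged over the current policy, the value equation is

$$\rho_r\mathbf 1+(I-P)V_r=r.$$

Differentiating gives

$$(\partial_f\rho_r)\mathbf 1+(I-P)\partial_fV_r=q_f(r)\mathbf 1_{s'}.\tag{15}$$

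Multiplying by the row vector $\nu$ yields $\partial_f\rho_r=\nu(s')q_f(r)$.

Set $X_{e,s'}=\nu(s)\operatorname{sp}\overline Q_{i;\mathbf 1_{s'}}(s,\cdot)$. The derivative formula for the reward $\mathbf 1_{s'}$, together with Lemma 4, gives

$$|\partial_e\nu(s')|\le\tfrac12X_{e,s'}\|\Delta_e\|_1,\qquad\sum_eX_{e,s'}\le ND^2\nu(s').\tag{16}$$

This proves the first assertion.

**Step 2: Second derivatives.** Differentiate the value equation twice and multiply by $\nu$ to obtain

$$\partial_e\partial_f\rho_r=\nu(\partial_eP)\partial_fV_r+\nu(\partial_fP)\partial_eV_r+J_{ef}(r),$$

where $J_{ef}(r)=\nu\big(\partial_e\partial_fr+(\partial_e\partial_fP)V_r\big)$. This last term vanishes unless $s=s'$ and $i\ne j$. In that case,

$$J_{ef}(r)=\nu(s)\sum_{\mathbf a}\Delta_e(a_i)\Delta_f(a_j)\Big(\prod_{k\ne i,j}\pi_k(a_k|s)\Big)Q_r(s,\mathbf a).$$

Differentiating $\nu=\nu P$ and $\nu\mathbf 1=1$ gives $\nu\,\partial_eP=(\partial_e\nu)(I-P)$ and $(\partial_e\nu)\mathbf 1=0$. Combining these with (15),

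$$\partial_e\partial_f\rho_r=\partial_e\nu(s')\,q_f(r)+\partial_f\nu(s)\,q_e(r)+J_{ef}(r).\tag{17}$$

**Step 3: The symmetric remainder.** Define $E_{ef}$ by

$$\partial_e\partial_f\Phi=\big(\partial_f\log\nu(s)\big)\partial_e\Phi+\big(\partial_e\log\nu(s')\big)\partial_f\Phi+E_{ef}.\tag{18}$$

Then $E_{ef}=E_{fe}$. The potential property gives $\partial_e\Phi=\nu(s)q_e(r_i)$, $\partial_f\Phi=\nu(s')q_f(r_j)$ and $\partial_e\partial_f\Phi=\partial_e\partial_f\rho_i$. So (17) yields

$$E_{ef}=\partial_e\nu(s')\big(q_f(r_i)-q_f(r_j)\big)+J_{ef}(r_i).$$

Write $|E_{ef}|=c_{ef}\|\Delta_e\|_1\|\Delta_f\|_1$, with $c_{ef}=0$ if either direction vanishes. The array $c$ is symmetric. By (16),

$$c_{ef}\le\frac{G_{s'}}2\big(X_{e,s'}+\mathbb I\{s=s'\}\nu(s')\big),\qquad\text{so}\qquad\sum_ec_{ef}\le ND^2\nu(s')G_{s'}.$$

Symmetry and the inequality $ab\le(a^2+b^2)/2$ now give

$$\sum_{e,f}|E_{ef}|\le\sum_f\|\Delta_f\|_1^2\sum_ec_{ef}\le ND^2\sum_{f=(j,s')}\nu(s')G_{s'}\|\Delta_f\|_1^2.$$

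By the first assertion, the other two terms of (18) contribute at most $ND^2\bar\Delta\sum_e|\partial_e\Phi|$ in total. ∎

### B.3 Proof of Theorem 2

Fix $t$, and write $\pi=\pi^t$, $\pi^+=\pi^{t+1}$, $\nu=\nu^\pi$ and $\eta_s=\beta\nu(s)^\omega$. Lemma 4 and the hypothesis on $\beta$ give

$$\eta_sG_s\le\beta D^\omega(1+2\kappa)^{1-\omega}\le\frac1{4NAD^2}.\tag{19}$$

For $e=(i,s)$, the optimality condition for the projection is

$$\big\langle\eta_s\overline Q_i^\pi(s,\cdot)-\Delta_e,\ u-\pi_i^+(\cdot|s)\big\rangle\le0\quad\text{for every distribution }u\text{ on }\mathcal A_i.\tag{20}$$

Taking $u=\pi_i(\cdot|s)$ gives

$$\frac{\|\Delta_e\|_1^2}A\le\|\Delta_e\|_2^2\le\eta_s\big\langle\overline Q_i^\pi(s,\cdot),\Delta_e\big\rangle\le\frac{\eta_sG_s}2\|\Delta_e\|_1.\tag{21}$$

In particular, $\bar\Delta\le1/(8ND^2)$.

**Step 1: The potential increases.** For $\tau\in[0,1]$, let $g_e(\tau)$ and $\nu_\tau$ be the values of $\partial_e\Phi$ and of the stationary distribution at $\pi+\tau(\pi^+-\pi)$. By (21),

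$$g_e(0)\ge\nu(s)\|\Delta_e\|_2^2/\eta_s\ge0.$$

The first assertion of Lemma 5 gives $\nu_\tau(s)\le\exp(1/16)\,\nu(s)$. Hence, by (19) and (21),

$$ND^2\nu_\tau(s)G_s\|\Delta_e\|_1^2\le\exp(1/16)\,NAD^2\eta_sG_s\,g_e(0)\le0.27\,g_e(0).$$

Put $L=\sum_eg_e(0)$ and $R=\max_\tau\sum_e|g_e(\tau)-g_e(0)|$. Since $g_e'=\sum_f\partial_f\partial_e\Phi$, integrating the second assertion of Lemma 5 gives

$$R\le\tfrac18(L+R)+0.27L.$$

Thus $R\le L/2$, and

$$\Phi(\pi^+)-\Phi(\pi)=\int_0^1\sum_eg_e(\tau)\,d\tau\ge\frac L2\ge\frac12\sum_{e=(i,s)}\frac{\nu(s)}{\eta_s}\|\Delta_e\|_2^2.\tag{22}$$

**Step 2: The increase controls the Nash gap.** Let agent $i$ and policy $\pi_i^*$ attain the Nash gap, and let $\nu^*$ be the stationary distribution of $(\pi_i^*,\pi_{-i})$. The simplex has diameter at most $\sqrt2$. By (20) and (19),

$$\big\langle\overline Q_i^\pi(s,\cdot),\pi_i^*(\cdot|s)-\pi_i(\cdot|s)\big\rangle\le\Big(\frac{\sqrt2}{\eta_s}+\frac{\sqrt A\,G_s}2\Big)\|\Delta_{(i,s)}\|_2\le\frac2{\eta_s}\|\Delta_{(i,s)}\|_2.$$

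Identity (1), the Cauchy–Schwarz inequality and (22) give

$$\text{Nash-gap}(t)^2\le8\Big(\sum_s\frac{\nu^*(s)^2}{\nu(s)\eta_s}\Big)\big(\Phi(\pi^{t+1})-\Phi(\pi^t)\big).$$

Finally, by the definition of $D$ and concavity,

$$\sum_s\frac{\nu^*(s)^2}{\nu(s)\eta_s}\le\frac{D^{1+\omega}}\beta\sum_s\nu^*(s)^{1-\omega}\le\frac{D^{1+\omega}S^\omega}\beta.$$

Summing over $t<T$ and using $\Phi(\pi^T)-\Phi(\pi^0)\le C_\Phi$ proves the theorem. ∎
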